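\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A short proof of output regulation for an unstable wave equation with output delay and one measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Han, Huang and Zhao proposed an adaptive observer--predictor controller for a one-dimensional unstable wave equation. The only measurement is the tracking error, the output has a known constant delay, and the disturbances and the reference are sinusoids of one unknown frequency. This paper gives an elementary, self-contained proof that their closed loop has a unique solution and that the tracking error decays exponentially. First, d'Alembert's formula represents each wave by one function of time. Next, the observer and predictor errors are read off from scalar recursions. Finally, the feedback law becomes one scalar delay equation, which is estimated by expanding two squares. The result holds for all initial data of finite energy, with solutions understood along characteristics. Two regularity assertions of the original theorem need correction. The plant and the observer are continuous in the energy space exactly when the data are compatible with the boundary conditions. Even then the predictor can carry a jump, which disappears if a computable constant is added to its initial state.
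\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Background}
A string with a negative spring at its uncontrolled end is a standard example of an unstable distributed parameter system. Krstic \emph{et al.} \cite{KGBS} stabilized it by backstepping. Transport equations were later used as compensators to obtain exponential stability from displacement measurements (see \cite{FG,ZW}). For a wave equation with delayed observation, Guo \emph{et al.} \cite{GXH} combined an observer, run where data are available, with a predictor over the remaining time. For unknown exosystems, Zhao and Guo \cite{ZG} achieved output regulation of a wave equation with an adaptive frequency observer.

Wang \emph{et al.} \cite{W} assembled these tools into a regulator for the unstable string with output delay. Their main result \cite[Theorem 2.3]{W} asserts well-posedness and exponential convergence of the tracking error. Its proof, the only one we know, passes through seven lemmas and two further theorems. It uses semigroup generation and admissibility for three operators, and a multiplier estimate. The stability of the target system, of the state observer and of the adaptive observer is referred to earlier papers.

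Our starting point is classical. Hyperbolic boundary problems were reduced to delay equations by Cooke and Krumme \cite{CK}. Parametrizing a string by one trace is the flatness approach of Mounier \emph{et al.} \cite{MRFR} and of Woittennek and Rudolph \cite{WR}, and Zhou \cite{Z} used Riemann variables for output tracking of an anti-stable string. The adaptive error system has the skew-symmetric form studied by Morgan and Narendra \cite{MN}. The controller, the regulator equations, and the fact that the estimation errors do not depend on the input are taken from \cite{W}.

\subsection{Contributions and novelties}
We reprove the main theorem of \cite{W} for the same controller, without quoting any stability or well-posedness theorem from the works above. The differences from \cite{W} are the following.

1) The analysis is scalar. The observer error obeys $a(s+2)=(2c_2-1)a(s)$. The predictor error enters the feedback as one translate of $a'$ plus an exponentially small function. The closed loop is a single delay equation. No semigroup, admissibility, multiplier or observability argument is needed.

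2) Fewer hypotheses are used. The gain condition $k_0>1/(4\iota)$ becomes $k_0>0$. The equivalent disturbance at the controlled end, taken to be nonzero in \cite{W}, may vanish.

3) The regularity assertions of \cite[Theorem 2.3]{W} do not all hold as printed. Remark \ref{re:compare} explains why, and Theorem \ref{th3} gives their correct form.

\subsection{Organization}
Section 2 recalls the plant and the controller and states the results. Section 3 proves the theorems, and Section 4 concludes. The two lemmas are proved in the appendices. For simulations we refer to \cite{W}.

\section{Main results}

\subsection{Problem statement}
Let $q,\tau>0$. The plant, the exosystem and the measured tracking error are
\begin{equation}\label{plant}
\left\{
\begin{array}{l}
w_{tt}(x,t)=w_{xx}(x,t)+p_1(x)v(t),\quad 0<x<1,\ t>0,\\
w_x(0,t)=-qw(0,t)+p_2v(t),\quad w(1,t)=u(t)+p_3v(t),\\
\dot v(t)=Sv(t),\\
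e(t)=w(0,t-\tau)-p_4v(t),\quad t\ge\tau .
\end{array}
\right.
\end{equation}
The coefficients $p_1\in L^\infty((0,1);\mathbb R^{1\times2})$, $p_2,p_3,p_4\in\mathbb R^{1\times2}$ and $S\in\mathbb R^{2\times2}$ are unknown to the controller. The following assumption is in force throughout.

\begin{assumption}\label{as}
The spectrum of $S$ is $\{\pm i\omega\}$ with $\omega>0$. The design parameters satisfy $c_0,c_1,\iota,k_0,k_1>0$ and $0<c_2<1$.
\end{assumption}

We write
\[
\mathcal H=H^1(0,1)\times L^2(0,1),\qquad \theta=\omega^2,\qquad r=\frac{1-c_1}{1+c_1},\qquad \kappa=2c_2-1,
\]
so that $|r|<1$ and $|\kappa|<1$. A measurable function of time is \emph{exponentially small} if its modulus is at most $Me^{-\mu t}$ for some $M,\mu>0$, which may depend on the initial data. We freely use the fact that a uniformly exponentially stable linear differential or difference equation with exponentially small forcing has exponentially small solutions.

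\subsection{Feedforward regulator}
Let $\Pi\in W^{2,\infty}((0,1);\mathbb R^{1\times2})$ solve the linear initial value problem
\[
\Pi''=\Pi S^2-p_1,\qquad \Pi(0)=p_4e^{\tau S},\qquad \Pi'(0)=p_2-q\Pi(0).
\]
With $\varepsilon=w-\Pi v$ and $\gamma_1=\Pi(1)-p_3$, the system \eqref{plant} becomes
\begin{equation}\label{eps}
\left\{
\begin{array}{l}
\varepsilon_{ss}=\varepsilon_{xx},\quad \varepsilon_x(0,s)=-q\varepsilon(0,s),\quad \varepsilon(1,s)=u(s)-\gamma_1v(s),\\
e(s+\tau)=\varepsilon(0,s).
\end{array}
\right.
\end{equation}

The closed loop can produce jumps, so we allow them from the start. A \emph{signal} is a left-continuous function that is piecewise $H^1$ on bounded intervals. Solutions of $\phi_{ss}=\phi_{xx}$ and $Y_s=-Y_x$ are functions $F(s+x)+G(s-x)$ and $G(s-x)$, respectively, with signals $F,G$. Derivatives are distributional, and $\partial_s$ is taken outside integrals in space. Initial values are attained in $L^2(0,1)$ by $Y$, $\phi$ and $\int_0^x\phi_s\,dh$. By d'Alembert's formula, this class contains every solution that is continuous in $\mathcal H$, respectively $H^1(0,1)$.

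For $k\in\mathbb R$ and a signal $f$, set
\[
W_k[f](x,s)=\frac{f(s+x)+f(s-x)}2-\frac k2\int_{s-x}^{s+x}f .
\]

\begin{lemma}\label{le1}
The solutions of $\phi_{ss}=\phi_{xx}$, $\phi_x(0,s)=-k\phi(0,s)$ for $\sigma<s\le T$ are exactly the functions $\phi=W_k[f]$, where $f$ is a signal on $(\sigma-1,T+1]$. The initial state and the Dirichlet datum determine $f$ through the uniquely solvable equations
\begin{align}
f(\sigma\pm x)-k\int_0^xf(\sigma\pm h)\,dh&=\phi(x,\sigma)\pm\int_0^x\phi_s(h,\sigma)\,dh,\label{cauchy}\\
f(s+1)+f(s-1)-k\int_{s-1}^{s+1}f&=2\phi(1,s),\label{dir}
\end{align}
for a.e.\ $x\in(0,1)$ and all $s\in(\sigma,T]$. If these data lie in $\mathcal H\times H^1(\sigma,T)$, then $f\in H^1$ if and only if they agree at the corner $(1,\sigma)$. In that case $f$ depends continuously on them in $H^1$, $(\phi,\phi_s)\in C([\sigma,T];\mathcal H)$, and $\|(\phi,\phi_s)(\cdot,s)\|_{\mathcal H}\le C\|f\|_{H^1(s-1,s+1)}$.
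\end{lemma}

In particular, for every signal $u$ and every initial state in $\mathcal H$,
\begin{equation}\label{y}
\varepsilon=W_q[y],\qquad e(t)=y(t-\tau)\quad(t>\tau),
\end{equation}
with a unique signal $y$ on $(-1,\infty)$. The feedforward regulator of \cite{W} is $u=\mathcal F\varepsilon+\gamma_1v$, where
\[
\mathcal F\phi(s)=-\frac{\phi_x(1,s)+c_1\phi_s(1,s)}{c_0+q}-\int_0^1e^{q(1-h)}[q\phi(h,s)+c_1\phi_s(h,s)]\,dh .
\]
To evaluate $\mathcal F$ on $\phi=W_q[f]$, put $V=\frac12\int_{s-x}^{s+x}f$. Then $\phi=V_x-qV$, so $\int_0^1e^{q(1-h)}\phi(h,s)\,dh=V(1,s)$. At $x=1$ this gives
\[
(c_0+q)(\phi-\mathcal F\phi)=(\partial_x+c_1\partial_s)(V_x+c_0V),
\]
that is,
\begin{equation}\label{key}
\phi(1,s)-\mathcal F\phi(s)=\frac{1+c_1}{2(c_0+q)}\,Lf(s),
\end{equation}
where
\[
Lf(s):=(f'+c_0f)(s+1)-r\,(f'-c_0f)(s-1).
\]

\begin{lemma}\label{le2}
If $f\in H^1_{\rm loc}[-1,\infty)$ and $e^{\mu s}Lf\in L^2(\tau,\infty)$ for some $\mu>0$, then $e^{\mu s}f\in H^1(-1,\infty)$ for all sufficiently small $\mu>0$. In particular, $f$ is exponentially small.
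\end{lemma}

\subsection{Error-based observers and predictors}
From now on $\sigma=t-\tau$. At time $t$ the observers have run over $[0,\sigma]$, and the predictor covers $[\sigma,t]$.

\subsubsection{Observers}
The state observer of \cite{W} is
\begin{equation}\label{obs}
\left\{
\begin{array}{l}
Y_{1s}=-Y_{1x},\quad Y_1(0,s)=-c_2e(s+\tau),\\
\hat Y_{2s}=-\hat Y_{2x},\quad \hat Y_2(0,s)=-c_2\hat z(0,s),\\
\hat z_{ss}=\hat z_{xx},\quad \hat z_x(0,s)=-qe(s+\tau),\\
\hat z(1,s)=u(s)+Y_1(1,s)-\hat Y_2(1,s).
\end{array}
\right.
\end{equation}
The residual $y_d(s)=e(s+\tau)-\hat z(0,s)$ drives the adaptive observer
\begin{equation}\label{ad}
\left\{
\begin{array}{l}
\dot\xi=-\iota\xi-y_d,\qquad \dot{\hat\varphi}=-\iota\hat\varphi-\iota^2y_d,\\
\dot{\hat\chi}_1=\hat\varphi+\iota y_d+\hat\theta\xi+k_0(y_d-\hat\chi_1),\qquad
\dot{\hat\theta}=k_1\xi(y_d-\hat\chi_1),\\
\hat d=(\hat d_1,\hat d_2)^\top=(\hat\chi_1,\ \hat\varphi+\xi\hat\theta+\iota\hat\chi_1)^\top .
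\end{array}
\right.
\end{equation}
The joint state of the plant and the observers is
\[
\mathbf x=\big((w,w_s),\,v,\,Y_1,\,(\hat z,\hat z_s),\,\hat Y_2,\,(\xi,\hat\chi_1,\hat\varphi,\hat\theta)\big),
\]
and its initial value is taken in
\[
\mathcal X=\mathcal H\times\mathbb R^2\times H^1(0,1)\times\mathcal H\times H^1(0,1)\times\mathbb R^4 .
\]
The estimate $\hat d$ is extrapolated with frozen frequency:
\[
\hat d^t(s)=e^{(s-\sigma)\hat S}\hat d(\sigma)\quad(s\in\mathbb R),\qquad
\hat S=\begin{bmatrix}0&1\\-\hat\theta(\sigma)&0\end{bmatrix}.
\]
Since $e^{i\omega}\ne\kappa e^{-i\omega}$, there is a unique sinusoid $d_1$ of frequency $\omega$, possibly zero, with
\begin{equation}\label{d1}
d_1(s+1)-\kappa d_1(s-1)=-2\gamma_1v(s).
\end{equation}

\begin{theorem}\label{th1}
For every signal $u$ and every $\mathbf x(0)\in\mathcal X$, the observers \eqref{obs} and \eqref{ad} have a unique solution. The residual extends to a signal $y_d$ on $(-1,\infty)$ that does not depend on $u$, and $\varepsilon-\hat z=W_0[y_d]$. Put $a=y_d-d_1$ and $\rho^t=d_1-\hat d^t_1$. Then
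\begin{equation}\label{a}
a(s+2)=\kappa a(s),\quad s>0,
\end{equation}
and $R(t):=\sup_{s\ge\sigma-1}|a(s)|+\|\rho^t\|_{C^1[\sigma-1,t+1]}$ is exponentially small on $(\tau,\infty)$.
\end{theorem}

\subsubsection{Predictor}
The coefficients $f_1,f_2$ of \cite{W}, evaluated at $\hat\theta(\sigma)$, are
\[
f_1(x)=[1\ \ 0]\cosh(x\hat S),\qquad f_2(x)=-c_2[1\ \ 0]e^{-x\hat S}.
\]
With $D^t(s)=-(f_1(1)+f_2(1))\hat d^t(s)$, the predictor on $\sigma<s\le t$ is
\begin{equation}\label{pred}
\left\{
\begin{array}{l}
\hat\varepsilon^t_{ss}=\hat\varepsilon^t_{xx},\quad \hat\varepsilon^t_x(0,s)=-q\hat\varepsilon^t(0,s),\quad \hat\varepsilon^t(1,s)=u(s)-D^t(s),\\
\hat\varepsilon^t(x,\sigma)=\hat z(x,\sigma)+f_1(x)\hat d(\sigma)+\nu m(t),\\
\hat\varepsilon^t_s(x,\sigma)=\hat z_s(x,\sigma)+f_1(x)\hat S\hat d(\sigma),
\end{array}
\right.
\end{equation}
where $\nu\in\{0,1\}$ and
\[
m(t)=u(\sigma)-D^t(\sigma)-\hat z(1,\sigma)-f_1(1)\hat d(\sigma).
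\]
\emph{The predictor of \cite{W} is the case $\nu=0$.} The number $m(t)$ is the mismatch of its data at the corner $(1,\sigma)$. The choice $\nu=1$ removes the mismatch, and one proof covers both cases.

The controller evaluates traces of derivatives at the last instant $s=t$. Even for finite energy these traces are only $L^2$ in $s$. We define their value at $s=t$ as the limit, as $\ell\downarrow0$, of their mean over $[t-\ell,t)$, taken in the sense of distributions in $t>\tau$.

\begin{theorem}\label{th2}
For every signal $u$, every $\mathbf x(0)\in\mathcal X$ and every $t>\tau$, the predictor \eqref{pred} has a unique solution. It satisfies $\varepsilon-\hat\varepsilon^t=W_q[\zeta^t]$ with $\zeta^t$ independent of $u$, and
\begin{equation}\label{trace}
(L\zeta^t)(t)=b'(t)+\beta(t),\qquad b(t):=(-1)^J(1+r)\,a(t+1-2J),
\end{equation}
where $J=\lceil\tau/2\rceil$ and $\beta$ is exponentially small.
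\end{theorem}

\begin{remark}
The predictor is restarted for each $t$, so $(x,t)\mapsto(\varepsilon-\hat\varepsilon^t)(x,t)$ need not solve the wave equation. The multiplier identity applied to it in \cite[Section 3.3]{W} does not account for this. Formula \eqref{trace} replaces that step.
\end{remark}

\subsection{Error-based feedback controller}
The controller of \cite{W} is
\begin{equation}\label{u}
u(t)=0\quad(0\le t\le\tau),\qquad u(t)=(\mathcal F\hat\varepsilon^t)(t)+D^t(t)\quad(t>\tau).
\end{equation}
Since $\hat\varepsilon^t_s(1,t)$ contains $\dot u(t)$, this is a differential equation for the signal $u$. Its initial value is $u(\tau+)=0$, the only one that allows $w$ to be continuous. Let $\Phi$ be the solution in Lemma \ref{le1} with $k=q$, initial state $(1,0)$ at time $0$, and zero Dirichlet datum.

\begin{theorem}\label{th3}
Let Assumption \ref{as} hold, and let $q,\tau>0$, $\nu\in\{0,1\}$ and $\mathbf x(0)\in\mathcal X$.

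{\rm(i)} The closed loop \eqref{plant}, \eqref{obs}, \eqref{ad}, \eqref{pred}, \eqref{u} has a unique solution in the sense specified above. There are $M,\mu>0$ such that
\[
|e(t)|\le Me^{-\mu t},\qquad t\ge\tau .
\]

{\rm(ii)} One has $\mathbf x\in C([0,\infty);\mathcal X)$ if and only if
\begin{equation}\label{comp}
\begin{array}{ll}
w(1,0)=p_3v(0),&\quad \hat z(1,0)=Y_1(1,0)-\hat Y_2(1,0),\\
Y_1(0,0)=-c_2e(\tau),&\quad \hat Y_2(0,0)=-c_2\hat z(0,0).
\end{array}
\end{equation}
In that case \eqref{u} holds for a.e.\ $t$, and $\|(\varepsilon,\varepsilon_t)(\cdot,t)\|_{\mathcal H}$ is exponentially small.

{\rm(iii)} Assume \eqref{comp} and put $P^t(x,s)=\hat\varepsilon^t(x,s)+(1-\nu)m(t)\Phi(x,s-\sigma)$. Then $(P^t,P^t_s,\hat d^t)$ is continuous in $\mathcal H\times\mathbb R^2$, jointly in $t\ge\tau$ and $s\in[t-\tau,t]$.
\end{theorem}

\begin{remark}\label{re:compare}
For $\nu=0$, part (i) covers all parameters and initial data of \cite[Theorem 2.3]{W}. The regularity stated there needs the following changes.

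The spaces of \cite{W} impose $w(1)=\hat\varepsilon^t(1)=0$ and $\hat z(1)=-\hat Y_2(1)$. The inhomogeneous boundary conditions do not preserve these constraints, so we have dropped them. The conditions \eqref{comp} are not all stated in \cite{W}, but by (ii) the continuity asserted there is impossible without them.

The correction in (iii) is also necessary. Take $\hat\chi_1(0)=1$, $\hat\varphi(0)=-\iota$ and all other initial data zero. Then \eqref{comp} holds, $m$ is continuous, and $m(\tau)=-c_2\ne0$. For $\nu=0$ and $t$ near $\tau$, the function $\hat\varepsilon^t(\cdot,s)$ therefore jumps at $x=1-(s-\sigma)$ when $s-\sigma>0$ is small, and it does not lie in $H^1(0,1)$.
\end{remark}

\section{Proof of main results}

\subsection{Proof of Theorem \ref{th1}}

\noindent\textbf{Step 1. The state observer.}
The compensator $Y_1$ is determined by $e$. Put $\phi=\varepsilon-\hat z$ and $Z=Y_1-\hat Y_2$. By \eqref{eps}, the rest of \eqref{obs} is equivalent to
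\[
\begin{array}{c}
\phi_{ss}=\phi_{xx},\qquad \phi_x(0,s)=0,\qquad \phi(1,s)=-\gamma_1v(s)-Z(1,s),\\[2pt]
Z_s=-Z_x,\qquad Z(0,s)=-c_2\phi(0,s).
\end{array}
\]
Here $u$ is absent and $\phi(0,s)=y_d(s)$. By Lemma \ref{le1}, $\phi=W_0[y_d]$, and \eqref{cauchy} gives $y_d\in H^1(-1,1)$. Equation \eqref{dir} becomes the explicit recursion
\begin{equation}\label{yd}
y_d(s+1)+y_d(s-1)=-2\gamma_1v(s)+
\begin{cases}-2Z(1-s,0),&0<s\le1,\\ 2c_2\,y_d(s-1),&s>1.\end{cases}
\end{equation}
This determines $y_d$, hence $\hat z$ and $\hat Y_2$. Subtracting \eqref{d1} gives \eqref{a}, so $a$ is exponentially small.

\medskip
\noindent\textbf{Step 2. The adaptive observer.}
The equations for $\xi,\hat\varphi$ are linear. Once they are solved, so are those for $\hat\chi_1,\hat\theta$. Thus \eqref{ad} has a unique global solution. Let $\xi_*$ be the sinusoid with $\dot\xi_*=-\iota\xi_*-d_1$. Then $\xi-\xi_*$ is exponentially small. Put
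\[
\tilde\chi=d_1-\hat\chi_1,\qquad \tilde\theta=\theta-\hat\theta,\qquad \tilde\varphi=\dot d_1-\iota d_1-\theta\xi-\hat\varphi .
\]
From $\ddot d_1=-\theta d_1$ and $y_d=d_1+a$ we get
\begin{align*}
\dot{\tilde\varphi}&=-\iota\tilde\varphi+(\theta+\iota^2)a,\\
\dot{\tilde\chi}&=-k_0\tilde\chi+\xi\tilde\theta+\tilde\varphi-(\iota+k_0)a,\\
\dot{\tilde\theta}&=-k_1\xi(\tilde\chi+a).
\end{align*}
Hence $\tilde\varphi$ is exponentially small, and $X=(\tilde\chi,\tilde\theta/\sqrt{k_1})^\top$ satisfies
\begin{equation}\label{X}
\dot X=A(\xi)X+\text{(exponentially small)},\qquad
A(\xi)=\begin{bmatrix}-k_0&\sqrt{k_1}\,\xi\\-\sqrt{k_1}\,\xi&0\end{bmatrix}.
\end{equation}
Since $X^\top A(\xi)X=-k_0X_1^2\le0$ and the forcing is integrable, $X$ is bounded. We may therefore replace $A(\xi)$ by $A(\xi_*)$ in \eqref{X}.

If $d_1\equiv0$, then $\xi_*\equiv0$, and the first row shows that $\tilde\chi$ is exponentially small. If $d_1\not\equiv0$, then $\xi_*\not\equiv0$. The norm of a solution of the periodic system $\dot X=A(\xi_*)X$ does not increase. If it is constant over one period, then $X_1\equiv0$ there, so $X_2$ is constant and $\xi_*X_2\equiv0$, which forces $X=0$. The period map thus has norm less than one, and the solution of \eqref{X} is exponentially small.

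In both cases $\hat\theta$ is bounded, and $\tilde\chi$, $\xi\tilde\theta$ and $\|d_1\|_\infty\tilde\theta$ are exponentially small. Finally, $\rho^t$ solves
\[
\ddot\rho^t+\hat\theta(\sigma)\rho^t=-\tilde\theta(\sigma)d_1,\qquad
\rho^t(\sigma)=\tilde\chi(\sigma),\qquad
\dot\rho^t(\sigma)=(\tilde\varphi+\xi\tilde\theta+\iota\tilde\chi)(\sigma).
\]
The coefficient is bounded, the data are exponentially small in $t$, and $[\sigma-1,t+1]$ has fixed length. By Gronwall's inequality, $R$ is exponentially small. \qed

\subsection{Proof of Theorem \ref{th2}}
The definitions of $f_1$ and $f_2$ give
\[
f_1(x)\hat d^t(s)=W_0[\hat d^t_1](x,s),\qquad
-2D^t(s)=\hat d^t_1(s+1)-\kappa\hat d^t_1(s-1).
\]
By Theorem \ref{th1} and \eqref{d1}, the data in \eqref{pred} therefore say that $\varepsilon-\hat\varepsilon^t$ has the same state at time $\sigma$ as $W_0[a+\rho^t-\nu m(t)]$, and has the Dirichlet datum $\frac12(\rho^t(s+1)-\kappa\rho^t(s-1))$. The same identities give
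\[
m(t)=\tfrac12\big(a(\sigma+1)+a(\sigma-1)\big)+c_2\rho^t(\sigma-1),
\]
so $|m(t)|\le R(t)$. None of these data involve $u$, and Lemma \ref{le1} yields a unique $\zeta^t$.

Split $(\sigma-1,t+1]$ into the intervals
\[
I_j=(\sigma+2j-1,\sigma+2j+1]\cap(-\infty,t+1],\qquad 0\le j\le J.
\]
Equations \eqref{cauchy} and \eqref{dir} read
\[
\zeta^t(s)=
\begin{cases}
a(s)+\rho^t(s)-\nu m(t)+q\operatorname{sgn}(s-\sigma)\int_\sigma^s\zeta^t,& s\in I_0,\\[3pt]
-\zeta^t(s-2)+\rho^t(s)-\kappa\rho^t(s-2)+q\int_{s-2}^s\zeta^t,& s\in I_j,\ j\ge1.
\end{cases}
\]
Gronwall's inequality on $I_0,\dots,I_J$ in turn gives $|\zeta^t|\le CR(t)$, where $C$ denotes constants independent of $t$. Apart from the first term in each line, the right sides are thus Lipschitz in $s$ with constant $CR(t)$. They also have left derivatives everywhere, since $\zeta^t$ is left-continuous. By induction on $j$,
\[
\zeta^t(s)=(-1)^ja(s-2j)+g^t(s),\qquad s\in I_j,
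\]
where $g^t$ has these two properties on each $I_j$.

Now $t+1\in I_J$ and $t-1\in I_{J-1}$. For $0<\ell<\tau+2-2J$, the mean of $L\zeta^t$ over $[t-\ell,t)$ is therefore
\[
\frac{b(t)-b(t-\ell)}\ell+\beta_\ell(t).
\]
Here $\beta_\ell(t)$ is a fixed linear combination of the left difference quotients of $g^t$ and the left means of $\zeta^t$ at $t\pm1$. It is measurable in $t$, because the data of the Volterra equations above are. It is bounded by $CR(t)$, and for every $t$ it has a limit $\beta(t)$ as $\ell\downarrow0$. Dominated convergence gives \eqref{trace} with $|\beta|\le CR$. \qed

\subsection{Proof of Theorem \ref{th3}}

\noindent\textbf{Step 1. Reduction to one equation.}
By Theorems \ref{th1} and \ref{th2}, each signal $u$ determines all other variables, so only \eqref{u} remains to be solved. The initial state fixes $y$ on $(-1,1]$. By \eqref{dir}, choosing the signal $u$ is the same as choosing the signal $y$ on $(1,\infty)$. The conditions $u=0$ on $[0,\tau]$ and $u(\tau+)=0$ fix $y$ on $(1,\tau+1]$ and its right limit at $\tau+1$.

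Apply \eqref{key} to $\hat\varepsilon^t=W_q[y-\zeta^t]$, whose value at $x=1$ is $u-D^t$. By \eqref{trace}, the law \eqref{u} for $t>\tau$ is equivalent to
\begin{equation}\label{closed}
Ly=b'+\beta\quad\text{on }(\tau,\infty).
\end{equation}
The functions $b$ and $\beta$ are exponentially small and do not depend on $u$.

\medskip
\noindent\textbf{Step 2. Existence, uniqueness and convergence.}
Define $n$ by $n'+c_0n=y$ and $n(-1)=0$. Then $Ly=(Ln)'+c_0Ln$, so \eqref{closed} says that $\Gamma=Ln-b$ solves
\[
\Gamma'+c_0\Gamma=\beta-c_0b .
\]
Since $n'-c_0n=y-2c_0n$, the identity $Ln=b+\Gamma$ reads
\begin{equation}\label{rec}
y(t+1)=r\,y(t-1)-2rc_0\,n(t-1)+b(t)+\Gamma(t),\qquad t>\tau .
\end{equation}
Prescribing the right limit of $y$ at $\tau+1$ amounts to prescribing $\Gamma(\tau+)$. So $\Gamma$ is uniquely determined, locally Lipschitz and exponentially small. The recursion \eqref{rec} then defines exactly one signal $y$, on successive intervals of length two. All steps are reversible, which proves existence and uniqueness.

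As $Ln=b+\Gamma$, Lemma \ref{le2} shows that $n$ is exponentially small. By \eqref{rec} and $|r|<1$, so is $y$. In view of \eqref{y}, this proves (i).

\medskip
\noindent\textbf{Step 3. Regularity.}
If $\mathbf x$ is continuous in $\mathcal X$, letting $s\downarrow0$ in the boundary conditions gives \eqref{comp}. Conversely, assume \eqref{comp}. Its first line says that \eqref{yd} creates no jump of $y_d$ at $1$. Its second line gives $Z(0,0)=-c_2y_d(0)$, so there is none at $2$. By \eqref{a}, the functions $y_d$, $a$ and $b$ are then in $H^1_{\rm loc}$.

By Lemma \ref{le1}, $y\in H^1(-1,\tau+1)$, and $y$ does not jump at $\tau+1$ because $u$ does not jump at $\tau$. Hence $y\in H^1_{\rm loc}$ by \eqref{rec}. It follows that $\varepsilon=W_q[y]$ and $\hat z=\varepsilon-W_0[y_d]$ are continuous in $\mathcal H$. The initial and boundary data of $Y_1$ and $\hat Y_2$ are locally $H^1$ and agree at $(0,0)$. Therefore $\mathbf x\in C([0,\infty);\mathcal X)$.

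The difference quotients of $y$ and $b$ now converge a.e., so \eqref{u} holds a.e. By \eqref{a}, $e^{\mu t}b'\in L^2(\tau,\infty)$ for small $\mu>0$. Lemma \ref{le2} applied to \eqref{closed} gives $e^{\mu s}y\in H^1(-1,\infty)$ for small $\mu>0$, and the estimate in Lemma \ref{le1} completes (ii).

Finally, $P^t$ solves \eqref{pred} with $m(t)$ in place of $\nu m(t)$, so its data agree at the corner. After the shift $s\mapsto s-\sigma$, they depend continuously on $t$ in $\mathcal H\times H^1(0,\tau)$. Lemma \ref{le1} and the formula for $\hat d^t$ give (iii). \qed

\section{Conclusions}
In terms of the trace at the uncontrolled end, the closed loop of \cite{W} is a cascade. It consists of the recursion \eqref{a}, the planar system \eqref{X}, a Volterra equation on a window of fixed length, and the delay equation \eqref{closed}. Exponential regulation follows from $|\kappa|<1$, $|r|<1$ and the positivity of $c_0,\iota,k_0,k_1$. The argument assumes constant wave speed, an exactly known delay and a single frequency.

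\appendix

\section{Proof of Lemma \ref{le1}}
The function $V=\frac12\int_{s-x}^{s+x}f$ solves the wave equation and is odd in $x$. Hence $W_k[f]=V_x-kV$ solves the wave equation, with value $f$ and slope $-kf$ at $x=0$.

Conversely, let $\phi=F(s+x)+G(s-x)$ be a solution, and put $f=F+G$ on $(\sigma,T]$. The boundary condition $F'-G'=-kf$ gives
\[
2F'=f'-kf,\qquad 2G'=f'+kf .
\]
Extend $f$ up to $T+1$ by the first equation and down to $\sigma-1$ by the second. Then $\phi-W_k[f]$ has zero gradient and vanishes at $x=0$, so $\phi=W_k[f]$.

Equation \eqref{cauchy} follows from $V_x\pm V_s=f(s\pm x)$ and $V(0,s)=0$. Equation \eqref{dir} is the definition of $W_k$ at $x=1$. Both are Volterra equations of the second kind with constant kernels. The first determines $f$ on $(\sigma-1,\sigma+1]$, and the second on $(\sigma+1,\sigma+3]$, $(\sigma+3,\sigma+5]$, and so on. On each interval the solution is piecewise $H^1$ if the data are, and it depends boundedly in $H^1$ on $H^1$ data.

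For data in $\mathcal H\times H^1(\sigma,T)$, add the two equations \eqref{cauchy} at $x=1$ and compare with \eqref{dir} as $s\downarrow\sigma$. This shows that $f$ jumps at $\sigma+1$ by twice the corner mismatch. By \eqref{dir}, each later jump is the opposite of the jump two units earlier. So $f\in H^1$ exactly when the mismatch is zero. The remaining claims follow from the formula for $W_k$ and the continuity of translations in $L^2$. \qed

\section{Proof of Lemma \ref{le2}}
Take $\mu\in(0,c_0)$ so small that the hypothesis holds and
\[
\vartheta:=|r|e^{2\mu}\,\frac{c_0+\mu}{c_0-\mu}<1 .
\]
Put $\psi=e^{\mu s}f$ and $E(T)^2=\int_1^T\big(\psi'^2+(c_0-\mu)^2\psi^2\big)$ for $T>1$. Expand the squares below and integrate the cross terms. In both cases the term in $\psi(T)^2$ has the favourable sign, so
\begin{align*}
\int_1^T\big(\psi'+(c_0-\mu)\psi\big)^2&\ge E(T)^2-C,\\
\int_{-1}^T\big(\psi'-(c_0+\mu)\psi\big)^2&\le\Big(\frac{c_0+\mu}{c_0-\mu}\Big)^2E(T)^2+C,
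\end{align*}
with $C$ independent of $T$. By the definition of $L$,
\[
\big(\psi'+(c_0-\mu)\psi\big)(s+1)=re^{2\mu}\big(\psi'-(c_0+\mu)\psi\big)(s-1)+e^{\mu(s+1)}Lf(s).
\]
The last term lies in $L^2(0,\infty)$. Taking norms in $L^2(0,T-1)$ gives $E(T)\le\vartheta E(T)+C'$, with $C'$ independent of $T$. Thus $E$ is bounded and $\psi\in H^1(-1,\infty)\subset L^\infty(-1,\infty)$. \qed

\end{document}
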